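# Counting Moment Restrictions in Dynamic Fixed Effects Logit Models, One History at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment restrictions free of the fixed effect are a standard basis for estimating dynamic logit models in short panels. Dano (2023) determined their exact number for every lag order. He did so by proving that the transition probabilities, together with the constant, form a basis of the space spanned by the probabilities of the choice histories. This paper proves his theorem by a short dimension count. Along any one history, the probabilities of its initial segments and its transition probabilities give two bases of the same space of rational functions. The proof needs no partial fraction expansion, no construction of moment functions and no induction over lags. It also gives the exact count for arbitrary values of the parameters and regressors.

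## 1 Introduction

Persistence in discrete outcomes may reflect an effect of past choices or permanent differences between individuals (Heckman, 1981). Dynamic logit models with fixed effects allow for both. When the panel is short, their common parameters are usually estimated from restrictions that hold whatever the value of the fixed effect. It is then important to know how many such restrictions exist, since this tells us when a proposed list is complete.

The earliest restrictions came from conditioning on sufficient statistics (Cox, 1958; Chamberlain, 1985), an approach that Honoré and Kyriazidou (2000) adapted to models with regressors. Kitazawa (2022) and Honoré and Weidner (2025) later found moment conditions that do not require regressors to be matched across periods, the latter by way of functional differencing (Bonhomme, 2012). In the 2020 version of their paper, Honoré and Weidner conjectured that a model with $p$ lags and $T\ge p+2$ periods generically has exactly
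$$2^T-(T-p+1)2^p$$
linearly independent restrictions. Kruiniger (2020) and Dobronyi, Gu and Kim (2021) treated the case $p=1$. Dano (2023, Theorem 3) settled the conjecture for all $p$, and showed that the transition probabilities supply a basis for the conditional expectations of all functions of the outcomes.

The demanding part of Dano's proof is to show that every transition probability is such a conditional expectation. He exhibits a suitable function of the outcomes through a recursion over lags. In this paper, we show that the theorem can be proved without exhibiting one. A history of length $T$ has $T+1$ initial segments, counting the empty one. Their probabilities are linearly independent, and they lie in a space of dimension $T+1$ that also contains the transition probabilities along that history. They therefore span those transition probabilities. The theorem follows on letting the history vary.

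Section 2 sets up the model and Section 3 describes the argument. Section 4 states the theorem, records two complements and discusses related work. Section 5 concludes. The proofs are in the Appendix, where Section A contains the entire proof of the main theorem.

## 2 Setting, assumption and objective

We consider one individual and omit the cross-sectional subscript. For $p\ge1$ and $T\ge 1$, the AR($p$) logit model is
$$Y_t=\mathbb 1\Big\{\sum_{r=1}^p\gamma_rY_{t-r}+X_t'\beta+A-\epsilon_t\ge0\Big\},\qquad t=1,\dots,T. \tag{1}$$
The shocks $\epsilon_t$ are i.i.d. standard logistic. They are independent of the initial condition $Y^0=(Y_{1-p},\dots,Y_0)$, the regressors $X=(X_1,\dots,X_T)$ and the fixed effect $A\in\mathbb R$. We fix $(\gamma,\beta)$ and condition throughout on $Y^0=y^0$ and $X=x$.

A *history* is a value $y\in\{0,1\}^T$ of $Y=(Y_1,\dots,Y_T)$. Its *state* in period $t$ is $(y_{t-1},\dots,y_{t-p})$, where entries dated $0$ or earlier are read from $y^0$. Let $\mathcal S_t$ be the set of states that some history occupies in period $t$, so that
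$$|\mathcal S_t|=2^{\min(t-1,\,p)}.$$
For $l=(l_1,\dots,l_p)\in\mathcal S_t$, define the *index* and the *transition probabilities*
$$z_t(l)=\gamma'l+x_t'\beta,\qquad \pi_{t-1}^{k|l}(a)=\frac{e^{k(z_t(l)+a)}}{1+e^{z_t(l)+a}},\quad k\in\{0,1\}.$$
Thus $\pi_{t-1}^{k|l}(a)$ is the probability that $Y_t=k$ given the state $l$ and $A=a$. The time subscript follows Dano (2023).

**Assumption 1.** *The indices $z_t(l)$, for $1\le t\le T$ and $l\in\mathcal S_t$, are pairwise distinct.*

Our object of study is the linear map $\mathcal E$ that sends $\phi:\{0,1\}^T\to\mathbb R$ to the function
$$(\mathcal E\phi)(a)=\mathbb E[\phi(Y)\mid A=a]=\sum_{y}\phi(y)\,P(Y=y\mid A=a),\qquad a\in\mathbb R.$$
Its kernel consists of the valid moment functions, and its image is spanned by the probabilities of the $2^T$ histories. We wish to compare this image with the span of the family
$$\mathcal F=\Big(1,\ \big(\pi_{t-1}^{l_1|l}\big)_{1\le t\le T,\ l\in\mathcal S_t}\Big).$$
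In Dano's notation, $\mathcal E$ is $\mathcal E^{(p)}_{y^0,x}$ and $\mathcal F$ is $\mathcal F_{y^0,p,T}$.

## 3 Outline of the argument

As a function of $u=e^a$, the probability of a history $y$ is a monomial divided by a polynomial $D_y$ of degree $T$. Let $V_y$ consist of all fractions with denominator $D_y$ and numerator of degree at most $T$. This space has dimension $T+1$, so any $T+1$ linearly independent elements span it. We use this fact twice.

In **Step 1)**, the elements are the probabilities of the initial segments of $y$. These are expectations of indicators, and so $\operatorname{Im}(\mathcal E)$ is the sum of the spaces $V_y$. In **Step 2)**, the elements are the constant and the $T$ transition probabilities of $\mathcal F$ met along $y$. This identifies the same sum with the span of $\mathcal F$. In both steps, independence is read off from the poles.

## 4 Moment restrictions in the AR($p$) logit model

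### 4.1 The number of moment restrictions

**Theorem 1** (Dano, 2023, Theorems 1 and 3). *In model (1), let $p\ge 1$, $T\ge1$ and $y^0\in\{0,1\}^p$ be arbitrary, and let Assumption 1 hold. Then $\mathcal F$ is a basis of $\operatorname{Im}(\mathcal E)$. Consequently:*

1. *If $T\le p+1$, then $\operatorname{rank}(\mathcal E)=2^T$ and $\ker(\mathcal E)=\{0\}$.*
2. *If $T\ge p+2$, then $\operatorname{rank}(\mathcal E)=(T-p+1)2^p$ and $\dim\ker(\mathcal E)=2^T-(T-p+1)2^p$.*

Each pair of a period and a state contributes one pole, and hence one dimension. The constant contributes one more. The lag order matters only when these pairs are counted.

**Remark 1** (The hypothesis). Assumption 1 is the weakest condition under which $\mathcal F$ can be a basis. If two pairs $(t,l)$ share an index, the corresponding members of $\mathcal F$ are equal or add up to one.

Dano requires distinct indices over all $l\in\{0,1\}^p$, with the periods printed as $1,\dots,T-1$. The intended range is evidently $1,\dots,T$: his proof uses the distinctness of all $T$ factors of each denominator, and his Section 4.5 treats $x_2=x_3$ with $T=3$ as a violation. So read, his condition implies Assumption 1. Example 1 below shows that the count can fail if period $T$ is left out.

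### 4.2 The number of moment restrictions with tied indices

Step 1) makes no use of Assumption 1. To dispense with the assumption altogether, it suffices to allow powers of the transition probabilities in Step 2). For $z\in\mathbb R$, let
$$m_y(z)=\#\{t\le T: z_t(y_{t-1},\dots,y_{t-p})=z\},\qquad m(z)=\max_y m_y(z).$$
Thus $m(z)$ is the largest number of times that a single history can meet the index value $z$. It is zero for all but finitely many $z$.

**Theorem 2.** *In model (1), for any $\gamma,\beta,x$ and $y^0$, the constant $1$ and the functions*
$$a\mapsto(1+e^{z+a})^{-j},\qquad z\in\mathbb R,\quad j=1,\dots,m(z),$$
*form a basis of $\operatorname{Im}(\mathcal E)$. Hence $\dim\ker(\mathcal E)=2^T-1-\sum_zm(z)$.*

**Example 1** (A tie involving the last period). Take $p=2$, $T=3$, $y^0=(0,0)$, $\gamma=(1,2)'$ and $(x_1'\beta,x_2'\beta,x_3'\beta)=(4,0,0)$. The eight numbers $\gamma'l+x_t'\beta$ with $t\le2$ and $l\in\{0,1\}^2$ are distinct. We have $m(0)=2$ and $m(2)=m(3)=m(4)=1$. The value $1$ requires $y_1=1$ in period 2 but $y_1=0$ in period 3, so $m(1)=1$. There is therefore exactly one moment restriction, although $T=p+1$.

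**Remark 2** (One lag). When $p=1$, the states of different periods can be chosen independently of each other. Then $m(z)$ is the number of periods in which $z$ is a possible index. It follows that $\sum_z m(z)$ equals $2T-1$ if $\gamma\ne0$ and $T$ if $\gamma=0$. The familiar counts, $2^T-2T$ in the dynamic model and $2^T-T-1$ in the static model, thus hold for every value of the regressors.

### 4.3 Construction of transition functions

By Theorem 1, each transition probability equals $\mathcal E\phi$ for some $\phi$, which Dano calls a *transition function*. Our proof does not need a formula for $\phi$, but estimation does. For completeness, we record that the construction in Dano (2023, Theorem 4) can be written as a single recursion. The functions and the identity behind them are his, and we only merge his cases.

Fix $t\le T$ and $l\in\mathcal S_t$. Put $s_0=\max(1,t-p)$, and for $s_0\le s<t$ let $k_s=l_{t-s}$ be the outcome that $l$ prescribes in period $s$. Let $Z_s=z_s(Y_{s-1},\dots,Y_{s-p})$ be the realized index. Let $W_s$ be the value of $Z_t$ after $Y_j$ is replaced by $k_j$ for $s\le j<t$. Then $W_s$ depends only on outcomes before period $s$, with $W_t=Z_t$ and $W_{s_0}=z_t(l)$. Write $\Lambda(v)=e^v/(1+e^v)$.

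**Proposition 1.** *In model (1), set $\phi_t=Y_t$ and, for $s=t-1,\dots,s_0$,*
$$\phi_s=Y_s+\big(1-e^{(2k_s-1)(W_s-Z_s)}\big)\,\mathbb 1\{Y_s=k_s\}\,(\phi_{s+1}-k_s).$$
*Then, for $s_0\le s\le t$,*
$$\mathbb E[\phi_s\mid Y_1,\dots,Y_{s-1},A=a]=\Lambda(W_s+a).$$
*In particular, $\mathcal E\phi_{s_0}=\pi_{t-1}^{1|l}$ and $\mathcal E(1-\phi_{s_0})=\pi_{t-1}^{0|l}$.*

### 4.4 Connections to other work on the count

The closest work is Dano (2023), to whom we owe the statement of Theorem 1 and the idea of studying transition probabilities through their poles in $e^a$. He proves the two inclusions separately. Partial fraction decompositions give $\operatorname{Im}(\mathcal E)\subseteq\operatorname{span}\mathcal F$. The converse rests on his Theorem 4, proved by a preliminary lemma and a four-case induction over lags, and on an adaptation of that induction to the first $p$ periods. Appendix A obtains both inclusions at once, treats all periods alike and computes no coefficients.

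Kruiniger (2020) bounds the rank from below for $p=1$ by a determinant argument applied to $2T$ selected histories, and handles $p=2$, $T\le5$ with computer algebra. Dobronyi, Gu and Kim (2021) place all histories over one common denominator and study the matrix of numerator coefficients. The degree of that denominator bounds the rank from above, and an exact count then requires the matrix to have full column rank. Working with one history's denominator at a time is what lets us avoid such a rank calculation.

More recently, Dano, Honoré and Weidner (2025) give lower bounds on the number of restrictions under general fixed effect structures. Dano, Honoré and Weidner (2026) conjecture a count for multinomial models with one lag and prove it for two alternatives.

Finally, it is classical that successive products, each adding one pole, form a basis of a space of rational functions with prescribed poles (Walsh, 1935; Bultheel et al., 1999). We prove the case we need. Our contribution is to observe that the probabilities of the initial segments of a history are such a basis, and that this suffices for the theorem. We are not aware of an earlier proof along these lines.

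## 5 Conclusion

The number of moment restrictions in a dynamic binary logit model can be found by comparing two bases along each history. This proves Dano's theorem for every lag order and extends the count to tied indices. The argument relies on the fixed effect being scalar and additive, so that all probabilities are rational functions of one variable with linear factors in their denominators. It does not settle the corresponding question for multinomial or vector autoregressive models.

## References

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80(4):1337–1385.

Bultheel, A., González-Vera, P., Hendriksen, E., and Njåstad, O. (1999). *Orthogonal Rational Functions*. Cambridge University Press.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In Heckman, J. J. and Singer, B., editors, *Longitudinal Analysis of Labor Market Data*. Cambridge University Press.

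Cox, D. R. (1958). The regression analysis of binary sequences. *Journal of the Royal Statistical Society, Series B*, 20(2):215–242.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083. Numbering and comparisons refer to the December 2023 version.

Dano, K., Honoré, B. E., and Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

Dano, K., Honoré, B. E., and Weidner, M. (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.

Dobronyi, C., Gu, J., and Kim, K. (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590. Revised in 2026 with T. M. Russell.

Heckman, J. J. (1981). Heterogeneity and state dependence. In Rosen, S., editor, *Studies in Labor Markets*. University of Chicago Press.

Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica*, 68(4):839–874.

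Honoré, B. E. and Weidner, M. (2025). Moment conditions for dynamic panel logit models with fixed effects. *Review of Economic Studies*, 92(5):3112–3137. First circulated in 2020 as arXiv:2005.05942.

Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed effects logit models. *Journal of Econometrics*, 229(2):350–362.

Kruiniger, H. (2020). Further results on the estimation of dynamic panel logit models with fixed effects. arXiv:2010.03382.

Walsh, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society.

# Appendix

## A Proof of Theorem 1

Put $u=e^a$. All functions below are rational in $u$. A linear relation among them that holds for $u>0$ holds identically, so we may examine their poles at negative $u$. We use the following observation.

> $(*)$ A list of rational functions that begins with $1$ is linearly independent if each later member has a pole at which all its predecessors have a pole of lower order or none.

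Indeed, no member of such a list is a linear combination of its predecessors.

For a history $y$, write $c_t=\exp z_t(y_{t-1},\dots,y_{t-p})>0$ and define
$$D_y(u)=\prod_{t=1}^T(1+c_tu),\qquad V_y=\big\{N/D_y:\ N\in\mathbb R[u],\ \deg N\le T\big\}.$$
The space $V_y$ has dimension $T+1$.

**Step 1).** Fix $y$, let $P_0=1$, and for $t=1,\dots,T$ let
$$P_t=P(Y_1=y_1,\dots,Y_t=y_t\mid A=a)=\prod_{s=1}^t\frac{(c_su)^{y_s}}{1+c_su}.$$
Each $P_t$ lies in $V_y$, because $P_tD_y$ is a product of $T$ polynomials of degree at most one. The numerator of $P_t$ is a monomial, so it cancels no factor of the denominator. Hence $P_t$ has a pole at $-1/c_t$ of higher order than any of $P_0,\dots,P_{t-1}$ has there. By $(*)$, the $T+1$ functions $P_0,\dots,P_T$ are independent, and so they span $V_y$.

Each $P_t$ is the expectation of an indicator, so $V_y\subseteq\operatorname{Im}(\mathcal E)$. Conversely, $\operatorname{Im}(\mathcal E)$ is spanned by the probabilities of the histories, and the probability of $y$ is $P_T\in V_y$. Therefore
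$$\operatorname{Im}(\mathcal E)=\sum_yV_y. \tag{2}$$

**Step 2).** The function $\pi_{t-1}^{l_1|l}$ has a single pole, at $u=-e^{-z_t(l)}$. These poles are distinct by Assumption 1, so $\mathcal F$ is independent by $(*)$.

The members of $\mathcal F$ met along a history $y$ are
$$1\qquad\text{and}\qquad\frac{(c_tu)^{y_{t-1}}}{1+c_tu},\quad t=1,\dots,T.$$
These are $T+1$ independent elements of $V_y$, so they too span $V_y$. By the definition of $\mathcal S_t$, every member of $\mathcal F$ is met along some history. Thus $\sum_yV_y=\operatorname{span}\mathcal F$, and (2) shows that $\mathcal F$ is a basis of $\operatorname{Im}(\mathcal E)$.

Counting its members gives
$$\operatorname{rank}(\mathcal E)=1+\sum_{t=1}^T2^{\min(t-1,\,p)}=\begin{cases}2^T,&T\le p+1,\\ (T-p+1)2^p,&T\ge p+2,\end{cases}$$
and $\dim\ker(\mathcal E)=2^T-\operatorname{rank}(\mathcal E)$. ∎

## B Proof of Theorem 2

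Equation (2) was proved without Assumption 1. List the proposed family with $1$ first and, for each $z$, in increasing order of $j$. It is independent by $(*)$.

For a history $y$ we have $D_y=\prod_z(1+e^zu)^{m_y(z)}$ and $\sum_zm_y(z)=T$. The constant and the functions $(1+e^zu)^{-j}$ with $1\le j\le m_y(z)$ are therefore $T+1$ independent elements of $V_y$, and they span it. Since $m(z)=\max_ym_y(z)$, every member of the family arises in this way for some $y$. By (2), the family is a basis of $\operatorname{Im}(\mathcal E)$. It has $1+\sum_zm(z)$ members, which gives the dimension of the kernel. ∎

## C Proof of Proposition 1

We argue by downward induction on $s$. For $s=t$, the claim is the definition of the model.

Let $s<t$, and put $f=\Lambda(W_s+a)$ and $g=\Lambda(Z_s+a)$. On the event $\{Y_s=k_s\}$ we have $W_{s+1}=W_s$. Conditioning first on $Y_1,\dots,Y_s$ and using the claim for $s+1$, we obtain
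$$\mathbb E[\phi_s\mid Y_1,\dots,Y_{s-1},A=a]=\begin{cases}g+(1-e^{Z_s-W_s})\,f(1-g),&k_s=0,\\ g-(1-e^{W_s-Z_s})\,g(1-f),&k_s=1.\end{cases}$$
The odds of $f$ and $g$ are $e^{W_s+a}$ and $e^{Z_s+a}$, so $e^{Z_s}f(1-g)=e^{W_s}g(1-f)$. Both lines therefore equal $g+f(1-g)-g(1-f)=f$, as required. The last assertion follows from $W_{s_0}=z_t(l)$. ∎
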